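# Satisfiability Equivalence for Reinforcement Learning from LTL Specifications in Infinite Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) from Linear Temporal Logic (LTL) specifications usually takes place on the product of a Markov Decision Process (MDP) and a Büchi automaton whose nondeterminism the agent resolves. Optimality guarantees require this product to have the same value as the original problem. Automata with this property are called good for MDPs (GFM), but the definition only considers finite MDPs. We determine when the property extends to countable and continuous environments. Every polynomially ambiguous GFM automaton is good for all MDPs, which covers the usual limit-deterministic automata. A Markov chain with one bit of added noise admits all GFM automata, under all labellings, if and only if it is recurrent. Outside these two classes the value can drop from 1 to 0, already for a linear system with Gaussian noise. Whether a GFM automaton is good for all MDPs is undecidable. Finally, some LTL formulae have singly exponential GFM automata but need doubly exponential automata in infinite environments.

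## 1 Introduction

LTL describes infinite-horizon tasks, such as patrolling two regions forever while avoiding a third. The standard way to learn such a task in an unknown MDP has two steps. The formula is first translated into a Büchi automaton, which is composed with the MDP. Accepting transitions of the product are then rewarded [Hahn *et al.*, 2019; Bozkurt *et al.*, 2020]. Shao and Kwiatkowska [2023] add a counter of accepting visits to this product, and call the correctness of the first step *satisfiability equivalence*. They leave the extension of their framework to continuous environments as future work.

Satisfiability equivalence is not automatic, because the agent must choose automaton transitions without seeing the future. If it fails, the product describes a different task. Hahn *et al.* [2020] named the automata for which it holds on all finite MDPs *good for MDPs*, and this has become the standard correctness criterion for translations from LTL. The proofs rely on the bottom strongly connected components (BSCCs) of finite Markov chains. Meanwhile, automaton products are used in continuous control [Hasanbeig *et al.*, 2020; Cai *et al.*, 2021], where those proofs do not apply.

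In this work, we ask whether the finite criterion is sufficient in infinite environments. In general it is not. It can fail only when two things happen together: the automaton has exponentially many runs, and the controlled system is not recurrent. The positive results come from folding a positive-probability set of paths into a finite graph, solving the finite problem there, and lifting the solution back.

Our contributions are: (i) a transfer theorem from finite to arbitrary MDPs for every polynomially ambiguous automaton, however it was constructed; (ii) an exact characterization, by recurrence, of the noisy systems on which all GFM automata remain correct; (iii) the undecidability of goodness for all MDPs, even for GFM automata of the formula $\mathsf{GF}\,\mathsf s\wedge\mathsf{GF}\,\mathsf e$; and (iv) a doubly exponential lower bound for formulae that have singly exponential GFM automata.

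### Related Work

Limit-deterministic Büchi automata (LDBAs) were used for qualitative verification by Courcoubetis and Yannakakis [1995]. Hahn *et al.* [2015] and Sickert *et al.* [2016] proved particular constructions suitable for quantitative analysis of finite MDPs. Schewe *et al.* [2023] showed that the GFM property is decidable in exponential time. Weinhuber *et al.* [2025] constructed singly exponential GFM automata for $\mathsf{GF}\psi$ with $\psi$ a co-safety formula. We show that neither of the last two results has a counterpart for infinite environments.

Kazemi and Soudjani [2020] use a particular LDBA construction on Borel spaces, and show that the reward step needs an additional assumption there. Good-for-games automata [Klein *et al.*, 2014] and stochastically resolvable automata [Henzinger *et al.*, 2025] are good for every MDP, since one strategy handles every word of the language. That requirement excludes even the usual LDBA for $\mathsf{FG}\,a$. Henzinger *et al.* [2025] and Paul *et al.* [2025] study such word-by-word resolution. Their examples and their use of probabilistic automata are the closest precedents for our negative results. To our knowledge, the relation between goodness for finite and for infinite MDPs has not been determined before.

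Several of our tools have earlier sources. The ambiguity criterion is due to Weber and Seidl [1991]. We use recurrence through a form of decisiveness [Abdulla *et al.*, 2007], together with a width argument modelled on the ranks of Kupferman and Vardi [2001]. The undecidability proof combines a theorem of Gimbert and Oualhadj [2010] with jointly controlled lotteries [Aumann and Maschler, 1995]. The size bound iterates the list-membership language used by Kupferman and Vardi [2005].

## 2 Preliminaries

We fix notation for MDPs, automata and their product.

### 2.1 Markov Decision Processes

**Definition 1 (MDP).** An MDP $\mathcal M$ consists of measurable spaces $S$ and $A$ of states and actions, an initial distribution, a transition kernel $P$, and a measurable labelling $\ell:S\to\Sigma$ into a finite alphabet. A Markov chain is an MDP with one action.

Policies are measurable and may use history, memory and randomness. A path $X_0,X_1,\dots$ produces the word $w$ with $w_t=\ell(X_t)$. We write $w_{<t}=w_0\cdots w_{t-1}$.

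### 2.2 Linear Temporal Logic and Büchi Automata

We use LTL with the operators next ($\mathsf X$), until ($\mathsf U$), eventually ($\mathsf F$) and always ($\mathsf G$), with their usual semantics [Baier and Katoen, 2008].

**Definition 2 (Büchi automaton).** An automaton is a tuple $\mathcal A=(\Sigma,Q,q_0,\Delta,F)$, where $Q$ is finite, $\Delta(q,\sigma)\subseteq Q$ is the set of successors, and $F$ is a set of accepting transitions. A run is accepting if it takes transitions of $F$ infinitely often. We write $L(q)$ for the set of words with an accepting run from $q$, and $L=L(q_0)$.

By adding a rejecting sink, we assume that $\Delta(q,\sigma)$ is never empty. Accepting states are represented by their incoming transitions, and $\epsilon$-transitions are merged with the following letter.

An LDBA has a deterministic component that cannot be left and contains all accepting transitions. It is *single-jump* if the transitions within the other component are also deterministic, so that the only choice is when and where to cross over. The automata of Sickert *et al.* [2016], used by Shao and Kwiatkowska [2023], are single-jump.

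### 2.3 Product MDP

**Definition 3 (Product and goodness).** In the product state $(x,q)$, the agent chooses an action $a$ and a *move* $q'\in\Delta(q,\ell(x))$. The next state is $(y,q')$, where $y\sim P(x,a,\cdot)$. Define
$$\mathrm{Sem}(\mathcal M,\mathcal A)=\sup_\pi\mathbb P_\pi(w\in L),\qquad \mathrm{Syn}(\mathcal M,\mathcal A)=\sup_{\pi^\times}\mathbb P_{\pi^\times}(\text{the chosen run is accepting}),$$
where $\pi$ ranges over policies of $\mathcal M$ and $\pi^\times$ over policies of the product. The automaton is *good for $\mathcal M$* if the two values are equal. It is *GFM* if it is good for every finite MDP.

Always $\mathrm{Syn}\le\mathrm{Sem}$. For a Markov chain, a product policy only chooses moves, and we call it a *resolver*.

The counter of Shao and Kwiatkowska [2023] changes neither value. In their reward structure, an accepting transition taken at counter value $j\in[0..K]$ earns $R_j\in(0,U]$ and is discounted by $1-R_j$. Other transitions earn nothing and are discounted by $\gamma$.

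We use the following standard facts [Baier and Katoen, 2008]. Every $\omega$-regular language has a deterministic Rabin automaton and, if non-empty, contains an ultimately periodic word. Finite MDPs have optimal finite-memory policies for $\omega$-regular objectives. For Büchi objectives, they have a deterministic memoryless policy that is optimal from every state.

## 3 Our Results

After formulating the problem, we give an example in which satisfiability equivalence fails. We then identify automata and environments for which it cannot fail. Lastly, we show that failure can be neither detected nor cheaply repaired in general. Complete proofs are in Appendix A.

### 3.1 Problem Formulation

Given a GFM automaton $\mathcal A$ and an arbitrary MDP $\mathcal M$, we ask whether
$$\mathrm{Syn}(\mathcal M,\mathcal A)=\mathrm{Sem}(\mathcal M,\mathcal A).\tag{1}$$
Since the environment is unknown in RL, we seek conditions on $\mathcal A$ alone or on $\mathcal M$ alone.

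### 3.2 Restart Automata

Let $\mathcal N$ be a nondeterministic finite automaton for a language $R\subseteq\Sigma^+$. Assume that its initial state $\mathit{idle}$ has no incoming transitions, and that its single final state has no outgoing transitions.

**Definition 4 (Restart automaton).** Delete the final state of $\mathcal N$ and add a transition $(q,\sigma,\mathit{idle})$ for every remaining state $q$ and letter $\sigma$. This transition is accepting exactly when $\mathcal N$ can move from $q$ to its final state on $\sigma$.

Retrying after a wrong guess is also the principle behind the construction of Weinhuber *et al.* [2025].

**Lemma 1.** *The restart automaton is GFM. It accepts the words in which a factor from $R$ begins at infinitely many positions.*

**Example 1.** Let each letter consist of a mark in $\{\mathsf s,\mathsf e,-\}$ and a bit. The restart automaton $\mathcal A_0$ has states $\mathit{idle},0,1$, where the last two predict the next bit.

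- From $\mathit{idle}$, on mark $\mathsf s$, it may move to $0$ or $1$.
- From $j\in\{0,1\}$, on bit $j$ and a mark other than $\mathsf e$, it may move to $0$ or $1$.
- It may always move to $\mathit{idle}$. This is accepting exactly from state $j$ on the letter $(\mathsf e,j)$.

By Lemma 1, $\mathcal A_0$ is a GFM automaton for $\varphi_0=\mathsf{GF}\,\mathsf s\wedge\mathsf{GF}\,\mathsf e$. Let $\mathcal M_0$ be the double integrator
$$x_{t+1}=x_t+v_t,\qquad v_{t+1}=v_t+\xi_t,\qquad y_{t+1}=\xi'_t,$$
started at the origin, with independent standard Gaussian noise. The mark is $\mathsf s$ when $x,v>0$ and $\mathsf e$ when $x,v<0$. The bit records whether $y>0$.

**Proposition 1.** *(i) $\mathrm{Sem}(\mathcal M_0,\mathcal A_0)=1$ and $\mathrm{Syn}(\mathcal M_0,\mathcal A_0)=0$.*

*(ii) For every $\eta\in(0,1)$ there are an MDP, in which $\varphi_0$ can be satisfied almost surely, and a bound $U>0$ with the following property. For every $K$, all rewards in $(0,U]$ and all $\gamma$ sufficiently close to 1, every reward-optimal policy of the product with $\mathcal A_0$ satisfies $\varphi_0$ with probability $\eta$.*

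The system swings between the two regions forever, but the swings become too long for their bits to be predicted.

### 3.3 Polynomially Ambiguous Automata

**Definition 5 (Polynomial ambiguity).** An automaton is *polynomially ambiguous* if no state $q$ has two distinct paths from $q$ to $q$ on the same finite word.

This holds exactly when the number of paths on a word is polynomially bounded in its length. Otherwise that number grows exponentially on some words [Weber and Seidl, 1991]. The condition can be checked in polynomial time.

**Theorem 1 (Transfer to all environments).** *Every polynomially ambiguous GFM automaton is good for every MDP. More precisely, let $\mu$ be any probability measure on $\Sigma^\omega$ and let $\eta>0$. Some deterministic resolver that sees only the letters read so far produces an accepting run with probability at least $(1-\eta)\mu(L)$.*

*Proof sketch.* A GFM automaton has a *guide run*, which need not accept but never gives up any word of the language. Suppose that, on a positive-measure subset of $L$, the value along this run stays bounded away from 1.

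Choose as many online runs as possible that are eventually disjoint on a positive-measure part of this set. By polynomial ambiguity and maximality, every other online run eventually coincides with one of them. Record the states of these runs, and form the finite graph of the steps that recur. The GFM property gives a winning strategy on this graph.

The run of that strategy eventually coincides with a recorded run. It therefore visits all of a closed set of winning positions infinitely often, and accepts. Lévy's zero–one law then forces the value along the guide run to approach 1, a contradiction. The full proof is in Appendix A.4. ∎

Every cycle of a single-jump LDBA stays in one deterministic component, so these automata are polynomially ambiguous.

**Corollary 1.** *Equation (1) holds for every single-jump GFM LDBA and every MDP. In particular, the equality of values in the satisfiability equivalence theorem of Shao and Kwiatkowska [2023] holds for arbitrary state and action spaces.*

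Any translation or optimization that produces such automata thus needs a correctness proof for finite MDPs only.

### 3.4 Recurrent Environments

**Definition 6 (Recurrence).** A Markov chain $(X_t)$, with its initial distribution, is *recurrent* if $\mathbb P(N(X_t)\to\infty)=0$ for every measurable $N:S\to\mathbb N$.

A countable chain is recurrent exactly when it almost surely visits some state infinitely often. Harris recurrent chains, whether positive or null, are recurrent, because some level set of $N$ has positive irreducibility measure. So are chains started from an invariant probability measure, by Poincaré's recurrence theorem.

Every automaton is good for a deterministic chain, so a converse requires some noise. Let $X^+$ denote $X$ with a fresh independent fair bit appended to its state at each step.

**Theorem 2 (Recurrence characterizes transfer).** *For a Markov chain $X$ on any measurable space, the following are equivalent.*

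- *(a) $X$ is recurrent.*
- *(b) Every GFM automaton is good for $X^+$ under every labelling.*
- *(c) The automaton $\mathcal A_0$ is good for $X^+$ under every labelling.*

*Moreover, on every labelled recurrent chain, every GFM automaton attains $\mathrm{Sem}$ with a deterministic finite-memory resolver.*

Applying the last statement to a controlled system gives the following.

**Corollary 2.** *Suppose that, under a policy $\pi$, the state of $\mathcal M$ and the memory of $\pi$ form a recurrent Markov chain. Then $\mathrm{Syn}(\mathcal M,\mathcal A)\ge\mathbb P_\pi(w\in L)$ for every GFM automaton $\mathcal A$. If such policies approach the optimum, then (1) holds.*

### 3.5 Undecidability and Automaton Size

**Theorem 3 (Undecidability).** *It is undecidable whether a given GFM LDBA for $\mathsf{GF}\,\mathsf s\wedge\mathsf{GF}\,\mathsf e$ is good for all MDPs. The same holds for goodness for all countable Markov chains.*

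In particular, "single-jump" cannot be dropped from Corollary 1. One can always replace a doubtful automaton by a single-jump LDBA, but the resulting increase in size can be unavoidable.

**Theorem 4 (Size).** *There are co-safety formulae $\psi_n$ of length $O(n)$ such that $\mathsf{GF}\psi_n$ has a GFM automaton with $2^n+3$ states, while every automaton for $\mathsf{GF}\psi_n$ that is good for all countable Markov chains has at least $2^{2^n-1}$ states. For each $n$, there is a single countable chain on which every smaller automaton for this formula has $\mathrm{Sem}=1$ and $\mathrm{Syn}=0$.*

The doubly exponential order is tight, by Corollary 1 and the construction of Sickert *et al.* [2016].

## 4 Conclusion

We determined when the automaton step of RL from LTL specifications extends beyond finite MDPs. Correctness on finite MDPs suffices if the automaton is polynomially ambiguous, or if near-optimal policies make the system recurrent. Otherwise the value of the product can drop from 1 to 0, and no algorithm recognizes the automata for which a loss can occur.

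These results concern the value of the product. Approximating that value by discounted rewards, and learning it from samples, are separate problems in infinite environments. Further questions include the exact degree of undecidability in Theorem 3, and whether larger natural classes of automata satisfy Theorem 1.

## A Proofs

### A.1 Proof of Lemma 1

Each accepting transition completes a factor from $R$ that began at the last visit to $\mathit{idle}$. Conversely, if such factors begin at infinitely many positions, a run can read infinitely many disjoint ones and wait in $\mathit{idle}$ between them. This identifies the language.

In a finite MDP, an optimal finite-memory policy induces a finite chain. Almost every path enters a BSCC and traverses each finite path of that BSCC infinitely often. Hence, almost surely on $\{w\in L\}$, some fixed $u\in R$ occurs infinitely often in $w$.

Choose all moves uniformly at random. From any state, one letter before an occurrence of $u$, the run moves to $\mathit{idle}$ and then follows an accepting path for $u$ with probability at least $|Q|^{-|u|-1}$. Infinitely many disjoint such trials occur, so the run is almost surely accepting on $\{w\in L\}$. ∎

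### A.2 Proof of Proposition 1

Call a word *sparse from $t_0$* if, for every $t\ge t_0$ with mark $\mathsf s$, none of the next $\lfloor2\log_2t\rfloor$ letters has mark $\mathsf e$. Call it *sparse* if this holds for some $t_0$.

**Lemma 2.** *Suppose that each bit after the first is fair and independent of the earlier states of the chain. For every resolver of $\mathcal A_0$ and every $t_0\ge2$,*
$$\mathbb P(w\text{ is sparse from }t_0\text{ and the run takes more than }t_0\text{ accepting transitions})\le\frac2{t_0-1}.$$
*In particular, the probability that $w$ is sparse and the run is accepting is zero.*

*Proof.* Each accepting transition completes an attempt that left $\mathit{idle}$ on a mark $\mathsf s$. Different attempts start at different times, so on the displayed event a successful attempt starts at some $t\ge t_0$. It predicts the next $\lfloor2\log_2t\rfloor$ bits correctly. Each prediction is fixed before its bit is drawn, so this has probability at most $2/t^2$. Summing over $t\ge t_0$ gives the bound. For the last claim, let $t_0\to\infty$. ∎

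**Part (i).** We have
$$v_t=\sum_{k<t}\xi_k,\qquad x_t=\sum_{k<t}(t-1-k)\xi_k.$$
The pair $(x_t/t^{3/2},v_t/t^{1/2})$ converges in law to a non-degenerate Gaussian. Therefore the event $\limsup_t\min(x_t/t^{3/2},v_t/t^{1/2})\ge1$ has positive probability. It is a tail event of the noise, so it has probability 1. Thus $\mathsf s$ occurs infinitely often, and by symmetry so does $\mathsf e$.

Almost surely, for all large $t$, we have $|\xi_k|\le\ln t$ for all $k\le2t$. Suppose that a mark $\mathsf s$ at such a time $t$ is followed by $\mathsf e$ within $2\log_2t\le3\ln t$ steps. The velocity changes sign in this interval, so its absolute value is at most $3\ln^2t$ throughout. The position also changes sign, so $|x_t|\le9\ln^3t$.

The covariance matrix of $(x_t,v_t)$ has determinant $t^2(t^2-1)/12$, so its density is $O(t^{-2})$ everywhere. The two bounds therefore hold together with probability $O(t^{-2}\ln^5t)$. By the Borel–Cantelli lemma, $w$ is almost surely sparse. Lemma 2 gives $\mathrm{Syn}=0$.

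**Part (ii).** Take an initial state with mark $-$ and two actions. The first starts $\mathcal M_0$. The second leads with probability $\eta$ to a cycle labelled $(\mathsf s,0)(\mathsf e,0)$, and otherwise to a sink with mark $-$.

A path with $N$ accepting transitions has return at most $\min(1,UN)$. Choose $t_0$ so that $2/(t_0-1)$ and the probability that the word of $\mathcal M_0$ is not sparse from $t_0$ sum to at most $\eta/4$. Set $U=\eta/(4t_0)$. By Lemma 2, the first action has value at most $\eta/2$ for every $\gamma$.

On an accepting run, the return tends to 1 as $\gamma\to1$. So the value of the second action tends to $\eta$, and it is strictly preferred for $\gamma$ close to 1. ∎

### A.3 The Guide Run and the Folding Lemma

Fix a GFM automaton $\mathcal A$. Call a state *good* if the automaton started there is good for all finite Markov chains. The next lemma uses a mixing argument of the kind found in Schewe *et al.* [2023].

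**Lemma 3.** *If $q$ is good and $\sigma\in\Sigma$, then some good state $q'\in\Delta(q,\sigma)$ has $L(q')=L'$, where $L'=\{w:\sigma w\in L(q)\}$.*

*Proof.* Every successor $q'$ has $L(q')\subseteq L'$. Suppose that none is as claimed. Then each $q'$ has a finite chain $\mathcal M_{q'}$ on which the best acceptance probability from $q'$ is less than the probability of $L'$. If $L(q')\ne L'$, take a chain that emits an ultimately periodic word of $L'\setminus L(q')$. Otherwise, use the fact that $q'$ is not good.

Consider the finite chain that emits $\sigma$ and then starts one of the chains $\mathcal M_{q'}$, chosen uniformly. A resolver must make its first move before this choice. Each of its finitely many options loses probability on one branch and gains on none. This contradicts the goodness of $q$. ∎

Fixing one such successor for every good state and letter defines the *guide run* $g_0=q_0,g_1,\dots$. Each $g_t$ is good, and
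$$L(g_t)=\{w':w_{<t}w'\in L\}.\tag{2}$$
Also fix a deterministic Rabin automaton for $L$, and let $z_t$ be its state after reading $w_{<t}$.

A *record* of $w$ is a sequence $h_t=(w_t,z_t,g_t,\ldots)$, defined for all large $t$, whose further components are arbitrary and range over a finite set. We write $w(h),z(h),g(h)$ for the components of $h$. The *limit graph* $H$ of a record has as vertices the values that occur infinitely often. Its edges are the pairs that occur infinitely often as $(h_t,h_{t+1})$. It is strongly connected.

A *strategy* assigns a move $\tau(h,q)\in\Delta(q,w(h))$ to each position $(h,q)\in H\times Q$. A set $C$ of positions is *closed* under $\tau$ if $(h',\tau(h,q))\in C$ whenever $(h,q)\in C$ and $(h,h')$ is an edge.

**Lemma 4 (Folding).** *Let $H$ be the limit graph of a record of a word $w\in L$. There are a strategy $\tau$ and a closed set $W$ such that:*

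1. *$(h,g(h))\in W$ for every vertex $h$;*
2. *every non-empty closed subset of $W$ contains a position whose $\tau$-move is accepting.*

*Proof.* Consider the finite chain that follows a uniformly random outgoing edge of $H$ and has labels $w(h)$. Start it at a vertex $h$, and choose $t$ with $h_t=h$. Let $w'$ be the word it emits.

The $z$-components along this walk form the run of the Rabin automaton on $w'$ from $z_t$. Almost surely the walk visits every vertex infinitely often, so this run has the same recurring states as the run on $w$. Hence $w_{<t}w'\in L$ almost surely, and (2) gives $w'\in L(g(h))$. Since $g(h)$ is good, the position $(h,g(h))$ has value 1 in the finite product.

Let $W$ be the set of positions of value 1, and let $\tau$ be a deterministic memoryless strategy that is optimal everywhere. It accepts almost surely from each position of $W$. This implies that $W$ is closed and that property 2 holds. ∎

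### A.4 Proof of Theorem 1

It suffices to prove the statement about $\mu$. Indeed, given a policy of an MDP, we can take $\mu$ to be the law of its word and run the resolver alongside it.

An *online run from time $t$* is a sequence of maps $\rho_k:\Sigma^\omega\to Q$, for $k\ge t$, such that $\rho_k$ depends only on $w_{<k}$ and $\rho_{k+1}\in\Delta(\rho_k,w_k)$. Its first state is arbitrary. Define
$$V_t=\sup\{\mu(\rho\text{ is accepting}\mid w_{<t}):\rho\text{ is an online run from time }t\text{ with }\rho_t=g_t\}.$$
We claim that
$$\sup_tV_t=1\quad\text{for almost every }w\in L.\tag{3}$$
Given (3), follow the guide run until the first time at which $V_t>1-\eta$. Then switch to an online run whose conditional acceptance probability exceeds $1-\eta$. This resolver accepts with probability at least $(1-\eta)\mu(L)$.

Suppose that (3) fails. Then, for some $\delta>0$, the set
$$E=\{w\in L:V_t\le1-\delta\text{ for all }t\}$$
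has positive measure.

**Step 1: two runs merge or separate.** Two runs on the same word either agree at all large times or differ at all large times. Otherwise they meet infinitely often in some state $q$ and differ between two of those meetings. That gives two distinct paths from $q$ to $q$ on one word, contrary to polynomial ambiguity.

**Step 2: a maximal family.** Consider measurable sets $E'\subseteq E$ of positive measure, together with online runs $\rho^1,\dots,\rho^m$ that, on every word of $E'$, are pairwise different at all large times. Such choices exist with $m=1$, and always $m\le|Q|$. Fix one with $m$ maximal. Then:

> (∗) Every online run $\rho$, on almost every word of $E'$, eventually agrees with one of $\rho^1,\dots,\rho^m$.

If not, Step 1 would allow us to add $\rho$ to the family on a positive-measure subset of $E'$.

**Step 3: folding.** Use the record
$$h_t=(w_t,z_t,g_t,\rho^1_t,\dots,\rho^m_t),$$
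which depends only on $w_0,\dots,w_t$. There are finitely many possible limit graphs, and each record eventually follows the edges of its limit graph. We may therefore shrink $E'$, keeping its measure positive, so that all its words have the same limit graph $H$ and follow its edges from a common time $t_0$. Property (∗) is preserved. Let $\tau$ and $W$ be given by Lemma 4.

**Step 4: lifting.** For $t\ge t_0$, define an online run by
$$\rho_t=g_t,\qquad\rho_{k+1}=\tau(h_k,\rho_k),$$
taking a fixed available move when $h_k$ is not a vertex of $H$. On $E'$, all positions $(h_k,\rho_k)$ lie in $W$.

Take $w\in E'$ on which $\rho$ eventually agrees with some $\rho^j$, and let
$$C=\{(h,\rho^j(h)):h\text{ is a vertex of }H\},$$
where $\rho^j(h)$ is the corresponding component of $h$. After the two runs have merged, every vertex and every edge of $H$ still occurs infinitely often. Therefore $\rho$ visits every position of $C$ infinitely often, and $C\subseteq W$. Also, $\tau(h,\rho^j(h))=\rho^j(h')$ for every edge $(h,h')$, so $C$ is closed.

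By Lemma 4, some position of $C$ has an accepting move. Hence $\rho$ is accepting on $w$. By (∗), $\rho$ is accepting almost everywhere on $E'$.

**Step 5: contradiction.** Step 4 gives $V_t\ge\mu(E'\mid w_{<t})$ almost surely for every $t\ge t_0$. By Lévy's zero–one law, the right-hand side tends to 1 almost everywhere on $E'$. This contradicts $E'\subseteq E$. ∎

### A.5 Proof of Theorem 2

We first record two consequences of recurrence. For a measurable set of transitions $B\subseteq S\times S$, let $f_B(x)$ be the probability that the chain started at $x$ ever takes a transition in $B$. Write $\mathrm{Never}(B)=\{x:f_B(x)=0\}$. From this set, the chain almost surely stays in it.

**Lemma 5.** *Let $X$ be recurrent.*

1. *Every Markov chain $(X_t,Z_t)$ with $Z_t$ in a finite set is recurrent.*
2. *Almost surely, $X$ takes transitions of $B$ infinitely often or enters $\mathrm{Never}(B)$.*

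*Proof.* For part 1, $N(X_t,Z_t)\to\infty$ implies $\max_zN(X_t,z)\to\infty$, which has probability zero.

For part 2, let $E_k$ be the event that $B$ is taken at some time $\ge k$. For $t\ge k$,
$$f_B(X_t)\le\mathbb P(E_k\mid X_0,\dots,X_t),$$
and the right-hand side tends almost surely to the indicator of $E_k$. So $f_B(X_t)\to0$ almost surely on the event that $B$ is taken finitely often. Put $N=\lceil1/f_B\rceil$ outside $\mathrm{Never}(B)$ and $N=0$ inside. If such a path never enters $\mathrm{Never}(B)$, then $N(X_t)\to\infty$. This has probability zero. ∎

#### Recurrent chains admit every GFM automaton

Let $X$ be a labelled recurrent chain, let $\mathcal A$ be GFM, and put $n=|Q|$. By Lemma 5(1), we may include $z_t$ and $g_t$ in the state $X_t$. This costs the resolver only finite memory.

**Step 1: layers.** For measurable $Y\subseteq S\times Q$, call a move $q'$ at $(x,q)$ *$Y$-safe* if $P(x,\{y:(y,q')\in Y\})=1$. Call $Y$ *viable* if each of its positions has a $Y$-safe move.

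Every measurable $Y$ has a largest measurable viable subset $\ker Y$. To obtain it, repeatedly delete the positions that have no safe move for the current set, and intersect the resulting sequence. The intersection is viable because each position has finitely many moves.

Start with $Y_0=S\times Q$. Given a viable set $Y_i$, define increasing subsets $R_{i,k}$ of $Y_i$:

- $R_{i,0}$ consists of the positions with an accepting $Y_i$-safe move.
- $R_{i,k+1}$ adds the positions with a $Y_i$-safe move that leads to $R_{i,k}$ with positive probability.

Put
$$T_i=Y_i\setminus\bigcup_kR_{i,k},\qquad Y_{i+1}=\ker(Y_i\setminus T_i).$$
All these sets are measurable, and the sets $T_i$ are pairwise disjoint. By construction:

> (†) At a position of $T_i$, a $Y_i$-safe move exists, and every such move is non-accepting and $T_i$-safe.

**Step 2: one layer is absent.** Let $B_i=\{x:(x,q)\in T_i\text{ for some }q\}$. By (†), the chain almost surely never leaves $B_i$ after entering it. No state lies in all of $B_0,\dots,B_n$, since that would require $n+1$ distinct automaton states. So almost every path avoids some $B_i$ with $i\le n$ altogether. By Lemma 5(2), almost every path eventually stays in one of the sets
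$$S_i=\mathrm{Never}(B_i\times S),\qquad i\le n.$$

**Step 3: the resolver.** Let $W_i=Y_i\cap(S_i\times Q)$. The resolver follows the guide run until $(X_t,g_t)\in W_i$ for some $i\le n$, and then stores the least such $i$.

Since $S_i\cap B_i=\varnothing$, each position of $W_i$ lies in some $R_{i,k}$. From then on, the resolver plays the first move, in a fixed order, that witnesses membership for the least such $k$. This rule is measurable and almost surely stays in $W_i$. By induction on $k$, it reaches an accepting move with positive probability from every position of $W_i$.

The chain together with the resolver's finite memory is recurrent by Lemma 5(1). Apply Lemma 5(2) to its accepting transitions. It follows that the run is almost surely accepting on the event that the resolver switches. It remains to show that it switches almost surely on $\{w\in L\}$.

**Step 4: folding.** Let $h(x)$ consist of the label of $x$, its components $z$ and $g$, and the sets $T_i(x)=\{q:(x,q)\in T_i\}$ for $i\le n$. Use the record $h_t=h(X_t)$. For a graph $H$ on the possible values of $h$, define
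$$S_H=\mathrm{Never}\big(\{(x,y):(h(x),h(y))\text{ is not an edge of }H\}\big).$$
There are finitely many such graphs. By Lemma 5(2), almost every path eventually stays in $S_H$ for its own limit graph $H$. Almost every path also satisfies $P(X_t,h^{-1}(h_{t+1}))>0$ for all $t$.

Fix a path with $w\in L$ that has these two properties and the property of Step 2. Then:

> (‡) For every edge $(h,h')$ of $H$, some $x\in S_H$ with $h(x)=h$ has $P(x,h^{-1}(h'))>0$.

Take $\tau$ and $W$ from Lemma 4, and let
$$\widetilde W=\{(x,q):x\in S_H,\ (h(x),q)\in W\}.$$
At each position of $\widetilde W$, the move of $\tau$ is $\widetilde W$-safe. So $\widetilde W$ is viable.

We show by induction that $\widetilde W\subseteq Y_i$ for all $i\le n$. This is clear for $i=0$. If it holds for $i<n$, then the moves of $\tau$ on $\widetilde W$ are $Y_i$-safe. Let
$$C=\{(h,q)\in W:q\in T_i(h)\}.$$
For $(h,q)\in C$ and an edge $(h,h')$, choose $x$ by (‡). Then $(x,q)\in\widetilde W\cap T_i$. By (†), the move $\tau(h,q)$ is non-accepting and $T_i$-safe. Since $x$ moves to $h^{-1}(h')$ with positive probability, $\tau(h,q)\in T_i(h')$.

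Thus $C$ is closed and has no accepting move, so it is empty by Lemma 4. Hence $\widetilde W$ is a viable subset of $Y_i\setminus T_i$, and so is contained in $Y_{i+1}$.

For all large $t$, our path has $(X_t,g_t)\in\widetilde W$, and $X_t\in S_i$ for some $i\le n$. Thus $(X_t,g_t)\in W_i$, and the resolver switches.

This proves the last statement of the theorem. Lemma 5(1) then gives (a)⇒(b), and Lemma 1 gives (b)⇒(c).

#### Non-recurrent chains defeat $\mathcal A_0$

Suppose that $G=\{N(X_t)\to\infty\}$ has positive probability. Set $n_0=0$. Given $n_j$, first choose $t_j$ and then $n_{j+1}$, with both sequences strictly increasing, such that
$$\mathbb P\big(G\text{ and }N(X_t)\le n_j\text{ for some }t\ge t_j\big)\le2^{-j},$$
$$\mathbb P\big(N(X_t)>n_{j+1}\text{ for some }t\le2t_j\big)\le2^{-j}.$$
Call $\{x:n_j<N(x)\le n_{j+1}\}$ band $j$. By the Borel–Cantelli lemma, almost surely on $G$, the following holds for all large $j$: the chain is in band $j$ at time $t_j$, and it visits band $j$ only at times in $(2t_{j-1},t_{j+1})$.

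Mark band $j$ with $\mathsf s$ if $j\equiv0\pmod4$ and with $\mathsf e$ if $j\equiv2\pmod4$. Mark all other states with $-$, and use the added bit of $X^+$ as the bit of the letter. Almost surely on $G$, both marks occur infinitely often.

On such a path, suppose that $\mathsf s$ occurs at a large time $t$ in band $j$, and $\mathsf e$ occurs at time $t'>t$ in band $j'$. Both band indices are large. The case $j'\le j-2$ would give $t'<t_{j-1}<t$. So $j'\ge j+2$, and $t'>2t_{j+1}>2t$. The word is therefore sparse.

By Lemma 2, every resolver almost surely fails on $G$, although $w\in L$ almost surely there. Hence $\mathrm{Syn}\le\mathrm{Sem}-\mathbb P(G)$, which proves (c)⇒(a). ∎

### A.6 Proof of Theorem 3

For a probabilistic finite automaton with rational transition probabilities, let $\Pr(u)$ be the probability that it is in a final state after reading $u$. Gimbert and Oualhadj [2010] proved that it is undecidable whether $\sup_u\Pr(u)=1$. Whether some word has $\Pr(u)=1$ is decidable by a subset construction on supports. The problem therefore remains undecidable for automata with $\Pr(u)<1$ for every $u$.

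Take such an automaton, with states $Z$, initial state $p_0$ and alphabet $\Gamma$. Let $m$ be a common denominator of its probabilities. Its transitions can be written as a map $f:Z\times\Gamma\times\mathbb Z_m\to Z$ whose last argument is drawn uniformly.

**Construction.** Let $\Sigma=(\Gamma\times\mathbb Z_m)\cup\{\mathsf s,\mathsf e\}$. A *block* is a factor in $\mathsf s(\Gamma\times\mathbb Z_m)^*\mathsf e$, and its *content* is its projection to $\Gamma$. A word satisfies $\varphi_0=\mathsf{GF}\,\mathsf s\wedge\mathsf{GF}\,\mathsf e$ exactly when it contains infinitely many blocks.

The deterministic component of $\mathcal A$ is a deterministic Büchi automaton for $\varphi_0$. The other component consists of the initial state $\mathit{idle}$ and the states $Z\times\mathbb Z_m$, with these transitions:

- On $\mathsf s$, every state of this component moves to $(p_0,j)$, for any $j$.
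- On $(a,k)$, the state $(p,j)$ moves to $(f(p,a,j+k),j')$, for any $j'$.
- On $\mathsf e$, the state $(p,j)$ moves to the initial state of the deterministic component if $p$ is not final. We call this *success*.
- In all other cases the automaton moves to $\mathit{idle}$.

**Language.** Every accepted word satisfies $\varphi_0$. Conversely, consider the first block of a word that satisfies $\varphi_0$, with content $u$. Since $\Pr(u)<1$, some sequence of digits drives $f$ to a non-final state. The digits $j$ can be chosen so that the sums $j+k$ form this sequence. The run then succeeds and accepts. Thus $\mathcal A$ is an LDBA for $\varphi_0$.

**$\mathcal A$ is GFM.** Let the *uniform resolver* choose every digit $j$ uniformly at random. On any fixed word, given that it has not yet succeeded, it succeeds in a block with content $u$ with probability $1-\Pr(u)>0$. As in Appendix A.1, under an optimal finite-memory policy of a finite MDP, some fixed block occurs infinitely often almost surely on $\{w\in L\}$. So the uniform resolver almost surely succeeds on this event.

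**The case $\sup_u\Pr(u)<1$.** The success probability in each block is bounded below by a positive constant. The uniform resolver accepts every word of $L$ almost surely, so $\mathcal A$ is good for every MDP.

**The case $\sup_u\Pr(u)=1$.** Choose words $u_i$ with $1-\Pr(u_i)\le2^{-i-1}$ for $i\ge1$. Consider the chain that emits consecutive blocks with contents $u_1,u_2,\dots$ and fresh uniform digits $k$. Its state consists of the time and the current letter, so it is countable. It has $\mathrm{Sem}=1$.

Any resolver fixes each digit $j$ before the corresponding $k$ is drawn. Hence $j+k$ is uniform given the past, and the probability of success in block $i$ is at most $1-\Pr(u_i)$. Summing over $i$ gives $\mathrm{Syn}\le1/2$.

So $\mathcal A$ is good for all MDPs if $\sup_u\Pr(u)<1$, and fails on a countable chain otherwise. ∎

### A.7 Proof of Theorem 4

**The formula.** A letter has one of four exclusive marks, encoded by two propositions: start $\mathsf s$, data $\mathsf d$, challenge $\mathsf c$ and end $\mathsf e$. It also carries a vector in $\{0,1\}^n$, given by propositions $p_1,\dots,p_n$.

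A *round* is a non-empty list of data letters followed by a challenge letter. It is *correct* if the challenge vector occurs in the list. A *block* consists of $\mathsf s$, one or more rounds, and $\mathsf e$. It is correct if all its rounds are. Define
$$\begin{aligned}
\mathit{match}&=\bigwedge_{i\le n}\Big[\big(p_i\wedge(\mathsf d\,\mathsf U\,(\mathsf c\wedge p_i))\big)\vee\big(\neg p_i\wedge(\mathsf d\,\mathsf U\,(\mathsf c\wedge\neg p_i))\big)\Big],\\
\mathit{ok}&=\mathsf X\big(\mathsf d\,\mathsf U\,(\mathsf d\wedge\mathit{match})\big),\\
\psi_n&=\mathsf s\wedge\mathit{ok}\wedge\mathsf X\Big(\big(\mathsf d\vee(\mathsf c\wedge(\mathit{ok}\vee\mathsf X\,\mathsf e))\big)\,\mathsf U\,\mathsf e\Big).
\end{aligned}$$
The formula $\mathit{ok}$ says that a correct round begins at the next position. Hence $\psi_n$ says that a correct block begins at the current position. It is a co-safety formula of length $O(n)$.

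**The small automaton.** A finite automaton recognizes correct blocks by selecting one data letter in each round and comparing it with the challenge. Besides its final state, it needs $\mathit{idle}$, a state for skipping data, $2^n$ states for holding a vector, and a state for the end of a round. Its restart automaton has $2^n+3$ states and is GFM by Lemma 1.

**The chain.** The chain emits consecutive blocks, of which the $k$-th has $k$ independent rounds. In each round, a non-empty set $D\subseteq\{0,1\}^n$ is drawn uniformly and listed in lexicographic order. The challenge $v$ is then drawn uniformly from $D$. Start and end letters carry the zero vector.

Take the state of the chain to be the prefix emitted so far, with the conditional law of the next letter as its kernel. The chain is countable and reveals nothing beyond its letters. All its blocks are correct, so $\mathrm{Sem}=1$.

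**Checked rounds.** Let $\mathcal A$ be any automaton for $\mathsf{GF}\psi_n$ with $|Q|<2^{2^n-1}$. The *profile* of a finite run is $(p,q,b)$, where $p$ and $q$ are its first and last states and the bit $b$ records whether it takes an accepting transition. Let $I(p,q,b)$ be the intersection of all sets $D$ whose list has a run with this profile.

Call a round of a run *checked* if its challenge lies in $I(p,q,b)$, where $(p,q,b)$ is the profile of the run on the list of that round. In an unchecked round, we can replace the list by one that omits the challenge and has a run with the same profile.

It follows that an accepting run has infinitely many blocks in which all rounds are checked. Otherwise, we could make one such replacement in all but finitely many blocks. The new run would still be accepting, but its word would contain only finitely many correct blocks.

**Checking is unlikely.** Fix a resolver, and condition on the history before a round. This determines $p$. There are at most $2|Q|<2^{2^n}-1$ sets of the form $I(p,q,b)$, so some non-empty set $D$ differs from all of them. This set is drawn with probability at least $2^{-2^n}$.

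When it is drawn, the profile chosen by the resolver satisfies $I(p,q,b)\subsetneq D$. The profile is fixed before the challenge is drawn, so the challenge falls outside $I(p,q,b)$ with probability at least $2^{-n}$.

Each round is therefore unchecked with conditional probability at least $\theta=2^{-2^n-n}$. All rounds of block $k$ are checked with probability at most $(1-\theta)^k$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many blocks. Hence $\mathrm{Syn}=0$. ∎
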